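\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{^{\sf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}[1]{{\cal #1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}
\newtheorem{remark}{Remark}[section]

\title{Inexact ADMM can cycle under arbitrarily strict adaptive stopping rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two-block alternating direction method of multipliers (ADMM) when a smooth subproblem is passed, with a warm start, to a deterministic, coordinate-free solver that sees only the subproblem objective and keeps no state between calls.
Suppose that on a single quadratic a line search solver of this kind returns a descent step after four or more iterations, each reaching a new Krylov dimension, with two dimensions still unused.
We prove that ADMM then has a nonconstant periodic orbit on a problem with smooth, strongly convex objectives, whatever the line search and the stopping rule may be.
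In particular, ADMM can cycle when the gradient method or Newton's method is run for at least four iterations and until the residual falls below an arbitrary positive function of the outer error.
The subproblems may have condition number arbitrarily close to one.
A second theorem treats solvers with any pattern of queries under a local continuity assumption.
It implies that a generically continuous descent solver with a bounded number of queries cannot both ensure convergence and guarantee more accuracy than one gradient step.
This barrier disappears if the solver may also multiply by the positive definite Hessian of the penalty term.
Every relative accuracy is then compatible with convergence of unrelaxed ADMM, at bounded cost per iteration and with no auxiliary sequence.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{CYCLES IN INEXACT ADMM}{CYCLES IN INEXACT ADMM}

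\section{Introduction}

This paper concerns the separable problem
\begin{equation}\label{prob}
\min\; f(x)+h(y)\quad\mbox{subject to}\quad Ax+By=b,
\end{equation}
where $f$ is convex with a Lipschitz gradient, $h$ is closed, proper and convex, and $A$ and $B$ have full column rank.
We assume that there is a KKT point, that is, a triple $(x^*,y^*,\lambda^*)$ with
\[
\nabla f(x^*)+A\tr\lambda^*=0,\qquad -B\tr\lambda^*\in\partial h(y^*),\qquad Ax^*+By^*=b.
\]
In iteration $k$, the alternating direction method of multipliers (ADMM) \cite{Boyd,GM} with penalty $\rho>0$ minimizes
\begin{equation}\label{sub}
\Phi_k(u)=f(u)+\frac{\rho}{2}\|Au+By^k-b+\lambda^k/\rho\|^2
\end{equation}
and then updates $y$ and $\lambda$.
When no formula for the minimizer is available, the obvious implementation gives $\Phi_k$ and the starting point $x^k$ to a routine for unconstrained optimization and accepts its answer as $x^{k+1}$.
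The basic question about inexact ADMM is when this routine may stop.

The known general answers all add something to the obvious implementation.
One group of results prescribes tolerances that are summable or square summable in $k$ \cite{EB,HLHY}.
A second group uses relative errors and maintains an auxiliary vector or makes an extragradient correction \cite{AGM,AEGM,ES,EY}.
Hager and Zhang \cite{HZ16,HZ20} stop their inner loops by comparing the change in the iterates with $\psi(e^{k-1})$, where $e^{k-1}$ measures the outer error and $\psi$ is an almost arbitrary forcing function.
Their multistep and accelerated schemes have a nondecreasing measure of inner effort, and they return two vectors: an average, which enters the outer iteration, and a last iterate, which is the next warm start.
Warm starts are also central to the nested method of Chen and Loris \cite{CL}.

The obvious implementation is known to converge in special cases.
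One gradient step of a suitable fixed length gives linearized ADMM \cite{LST}.
If $f$ is quadratic, any fixed number of steps of a suitable symmetric linear iteration is allowed, as shown by Bredies and Sun \cite{BS}.
Liu, Xu and Yin \cite{LXY} allow a fixed number of inner steps under strong convexity and further conditions, with parameters chosen from the constants of the problem.
On the negative side, Solodov and Svaiter \cite{SS} showed that the proximal point method for a rotation can diverge when errors of a fixed relative size are chosen unfavorably.
Their example does not address the errors that an actual minimization routine makes, or tolerances that shrink rapidly with the outer error.

We prove that the obvious implementation cannot be rescued by a strict stopping rule.
The solvers considered, called black-box solvers, are deterministic and coordinate-free, see only $\Phi_k$, and keep no state between calls.
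There are three main results.

\begin{enumerate}
\item[1.]
Suppose that on one quadratic a line search solver returns a descent step after $m\ge4$ iterations, each of which reaches a new dimension of a Krylov space of dimension at least $m+2$.
Then ADMM with this solver has a nonconstant periodic orbit on a smooth, strongly convex problem (Theorem~\ref{thm-line}).
The line search and the stopping rule are arbitrary and may be discontinuous.
The result extends to Newton's method and to tolerances $\psi(e^{k-1})$ for every positive function $\psi$ (Corollary~\ref{cor-psi}).

\item[2.]
For a black-box solver with any pattern of queries, the same conclusion holds if the solver is continuous near one quadratic run that returns a descent step not parallel to the initial gradient, again with two Krylov dimensions to spare (Theorem~\ref{thm-stable}).
This gives an accuracy barrier for solvers with a bounded number of queries (Corollary~\ref{cor-barrier}).
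It also shows that the two vectors in the multistep scheme of \cite{HZ16} cannot be replaced by either one of them (Corollary~\ref{cor-bosvs}).

\item[3.]
The barrier is caused by the black-box interface.
Given products with $A\tr A$, a fixed finishing step converts the output of any sufficiently accurate solver into an iterate for which unrelaxed ADMM converges.
The relative tolerance is constant and no extra state is stored (Theorem~\ref{thm-split}).
\end{enumerate}

To our knowledge, the first two are the first impossibility results for inexact ADMM that apply to standard solvers under arbitrarily strict adaptive tolerances.
The proofs take one run of the solver and build a problem in which every subproblem reproduces that run, exactly or approximately, in rotated coordinates.
The use of indistinguishable objectives goes back to Nemirovski and Yudin \cite{NY}.
Cycles on regular polygons were used for the heavy ball method by Goujaud, Taylor and Dieuleveut \cite{GTD}.
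The main work here is to make the Hessian of the subproblem rotate with the iterates while $f$ remains convex and almost flat along the orbit.

Section~\ref{structure} defines the algorithms, and Section~\ref{orbits} constructs the periodic orbits.
Sections~\ref{line}, \ref{stable} and \ref{split} prove the three results in turn.

\subsection{Notation}
Norms and inner products are Euclidean, $\|u\|_Q^2=\ip{Qu}{u}$, and $\prec$, $\preceq$ denote the usual orders on symmetric matrices.
Two functions agree to first order at a point if their values and gradients coincide there.
A complex structure is a matrix $J$ with $J\tr=-J$ and $J^2=-I$.
It generates the rotations $U_t=(\cos t)I+(\sin t)J$.
Throughout, $0<\mu<L$ are given, and $L/\mu$ may be as close to 1 as desired.

\section{Algorithm Structure}\label{structure}

The outer iteration has parameters $\rho>0$ and $\alpha\in(0,1]$.

\medskip
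\noindent{\bf Algorithm 2.1} (inexact ADMM). Given $x^0,y^0,\lambda^0$, repeat for $k=0,1,\dots$
\begin{enumerate}
\item[1.] Apply the inner solver to $\Phi_k$, starting from $x^k$, and call the result $x^{k+1}$.
\item[2.] Let $\tilde y^k$ minimize $h(y)+\frac{\rho}{2}\|Ax^{k+1}+By-b+\lambda^k/\rho\|^2$.
\item[3.] Set $y^{k+1}=y^k+\alpha(\tilde y^k-y^k)$ and $\lambda^{k+1}=\lambda^k+\alpha\rho(Ax^{k+1}+B\tilde y^k-b)$.
\end{enumerate}
\medskip

Classical ADMM has $\alpha=1$.
For $\alpha<1$, Step~3 is the two-block form of the back substitution step in \cite{HZ16}.
Multiplying $A,B,b$ by $\sqrt\rho$ and dividing $\lambda$ by $\sqrt\rho$ reduces the algorithm to the case $\rho=1$.

Our counterexamples belong to the class $\C{P}(\mu,L)$ of problems (\ref{prob}) in which $f$ is infinitely differentiable and strongly convex, $h$ is a strongly convex quadratic, and
\[
\mu I\preceq\rho A\tr A\preceq\rho A\tr A+\nabla^2f(x)\preceq LI\quad\mbox{for all }x.
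\]
Thus every $\Phi_k$ has condition number at most $L/\mu$.
The inner solvers have the following form.

\medskip
\noindent{\bf Algorithm 2.2} (black-box solver). Given $\Phi$ and $x$, set $u_0=x$ and repeat for $j=0,1,\dots$
\begin{enumerate}
\item[a.] Query $\Phi$ and $\nabla\Phi$ at $u_j$. Let the record $R_j$ consist of the numbers $\Phi(u_i)-\Phi(x)$ and $\ip{\nabla\Phi(u_i)}{\nabla\Phi(u_{i'})}$ for $i,i'\le j$.
\item[b.] Set $u_{j+1}=x+\sum_{i\le j}c_{ji}(R_j)\nabla\Phi(u_i)$.
\item[c.] If $R_j\in\C{T}_j$, stop and return $u_{j+1}$.
\end{enumerate}
\medskip

The functions $c_{ji}$ and the sets $\C{T}_j$ are arbitrary, but do not depend on $k$.
The returned point may be an earlier query.
A record determines all inner products among the steps and gradients seen so far.
Hence Algorithm~2.2 includes the gradient, heavy ball, Nesterov, Barzilai--Borwein and nonlinear conjugate gradient methods, as well as BFGS started from a multiple of the identity.
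It allows the usual line searches and any stopping test formed from the record.

Two properties follow by induction on $j$.
A rigid motion of $(\Phi,x)$ moves the whole run by the same motion.
Also, the run is unchanged if $\Phi$ is replaced by a function that agrees with it to first order at the queries, up to an additive constant.

We say that a solver {\em cycles} if, for every $\rho>0$, every $\alpha\in(0,1]$ and every sufficiently large integer $T$, there are a problem in $\C{P}(\mu,L)$ and a starting point for which Algorithm~2.1 has period $T$ and $\|x^k-x^*\|$ is a positive constant.

The hypotheses of our theorems concern a single run, started from $0$, on a {\em test quadratic}
\begin{equation}\label{test}
q(u)=\ip gu+\tfrac12\ip{Ku}{u},\qquad u\in\R^n,\quad g\ne0,\quad \mu I\prec K\prec LI.
\end{equation}
Let $\C{K}_j=\spn\{g,Kg,\dots,K^{j-1}g\}$ and $\C{K}_0=\{0\}$.
The {\em grade} of $q$ is $\max_j\dim\C{K}_j$, which is the number of eigenspaces of $K$ not orthogonal to $g$.
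The {\em level} of a vector $u$ is the least $j$ with $u\in\C{K}_j$.
A run with $l$ queries returns a vector of level at most $l$.
The returned vector $d$ is a {\em descent step} if $\ip gd<0$, which holds whenever $q(d)<q(0)$.

\section{Periodic Orbits}\label{orbits}

The idea of the construction is as follows.
Suppose that $x^k$ moves with steps of fixed length around a circle of large radius $R$ centered at $x^*$.
The usual ADMM energy estimate then gives a decrease of order one per iteration.
An inner residual with an outward component, however small, contributes an increase of order $R$.
We arrange for this component to point outward in every iteration, and we choose $h$ so that the gain and the loss balance exactly.

The first lemma selects the plane of rotation.
We identify $\R^n$ with the first summand of $\R^n\oplus\R^n$.

\begin{lemma}\label{lem-J}
Let $d$ have level $m\ge2$ for a test quadratic of grade at least $m+2$.
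Let $Y\subset\C{K}_m$ be a subspace that contains $d$ but not $g$.
There are a complex structure $J$ on $\R^{2n}$ and a symmetric matrix $\widetilde K=K\oplus K'$, with $K'$ arbitrarily close to $K$, such that
\begin{enumerate}
\item[{\rm(a)}] $\widetilde KJd=J\widetilde Kd$ and $\ip{Jd}{g}<0$;
\item[{\rm(b)}] $\ip{\widetilde Ku}{Ju}=0$ for all $u\in Y\cup\C{K}_{m-2}$;
\item[{\rm(c)}] the projections of $Jd$, $\widetilde KJd$ and $\widetilde K^2Jd$ on the second summand are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
The vectors $Kd$ and $K^2d$ have levels $m+1$ and $m+2$.
Hence $g\notin Y+\spn\{Kd,K^2d\}$, and there is a vector $e$ orthogonal to this subspace with $\ip eg<0$.
We may take $e$ as short as we like.
Choose $n_1,n_2$ orthogonal to $\C{K}_{m-1}$ with
\[
\ip{n_1}{d}=\ip{n_2}{Kd}=1,\qquad \ip{n_1}{Kd}=\ip{n_2}{d}=0,
\]
and define the skew-symmetric matrix
\[
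\Omega=en_1\tr-n_1e\tr+(Ke)n_2\tr-n_2(Ke)\tr .
\]
Then $\Omega d=e$ and $\Omega Kd=Ke$.

Write $u\in\C{K}_m$ as $u=td+v$ with $v\in\C{K}_{m-1}$.
We have $\ip{e}{Kd}=0$ and $\ip{\Omega v}{Kd}=-\ip{e}{Kv}$.
Also, $n_2$ is orthogonal to $\C{K}_m$, which contains $Kv$.
Therefore
\begin{equation}\label{circ}
\ip{\Omega u}{Ku}=\ip{\Omega v}{Kv}=-\ip ev\ip{n_1}{Kv}.
\end{equation}
If $u\in Y$, then $v\in Y$ and the first factor vanishes.
If $u\in\C{K}_{m-2}$, then $Kv\in\C{K}_{m-1}$ and the second factor vanishes.

For short $e$, put $\Sigma=(I+\Omega^2)^{1/2}$ and form the orthogonal dilation \cite{Halmos}
\[
J=\begin{pmatrix}\Omega&-\Sigma\\ \Sigma&-\Omega\end{pmatrix}.
\]
It is a complex structure because $\Sigma$ is symmetric and commutes with $\Omega$.
With $s=\Sigma d$ and $a=\Sigma Kd-K\Sigma d$, let
\[
K'=K+\frac{as\tr+sa\tr}{\|s\|^2}-\frac{\ip as\,ss\tr}{\|s\|^4}.
\]
Then $K'\Sigma d=\Sigma Kd$.
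Since $Jd=(e,\Sigma d)$, this proves (a), and (\ref{circ}) proves (b).
As $e\to0$, we have $\Sigma\to I$ and $K'\to K$.
The projections in (c) then tend to the independent vectors $d,Kd,K^2d$.
\end{proof}

The next two lemmas have the following data:
\begin{equation}\label{data}
\begin{array}{l}
\mbox{a complex structure $J$ and a symmetric $K$ with $\mu I\prec K\prec LI$;}\\
\mbox{a vector $d\ne0$ with $KJd=JKd$, and the plane $V=\spn\{d,Jd\}$;}\\
\mbox{a finite set $\C{U}$ of vectors $u$ with $\ip{Ku}{Ju}=0$ whose projections}\\
\mbox{on $V^\perp$ are nonzero and distinct.}
\end{array}
\end{equation}

We will need a slowly varying cutoff.
For each $\epsilon\in(0,1)$ there is a smooth $\chi_\epsilon:[0,\infty)\to[0,1]$ that equals 1 near 0, vanishes on $[\epsilon,\infty)$, and satisfies
$|t\chi_\epsilon'(t)|+|t^2\chi_\epsilon''(t)|\le\epsilon$.
It is obtained by composing a smooth step function with $\Lambda^{-1}\log(\epsilon/t)$ for large $\Lambda$.
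If $p$ is smooth and vanishes to first order at 0, the product rule gives
\begin{equation}\label{cutoff}
\nabla^2\big[\chi_\epsilon(\|w\|)p(w)\big]=\chi_\epsilon(\|w\|)\nabla^2p(w)+O(\epsilon).
\end{equation}
The constant depends only on a bound for $\nabla^2p$ on the unit ball.

\begin{lemma}\label{lem-f}
Given $(\ref{data})$ and a sufficiently small $\theta>0$, put
\[
x^0=(U_\theta-I)^{-1}d,\qquad \eta=\theta^{2/3}.
\]
There are a symmetric matrix $G$ commuting with $J$ and a strongly convex $C^\infty$ function $f$, invariant under every $U_t$, with the following properties.
\begin{enumerate}
\item[{\rm(a)}] $\mu I\prec G\prec K$, and $G+\nabla^2f\preceq L'I$ everywhere for some $L'<L$.
\item[{\rm(b)}] $Gd=Kd-\eta^2d$ and $\nabla f(x^0)=\eta^2x^0$.
\item[{\rm(c)}] Let $f_0(x)=\frac12\ip{(K-G)x}{x}$. The function $u\mapsto(f-f_0)(x^0+u)$ vanishes to first order on $\C{U}\cup\{0,d\}$, and it tends to zero in $C^1$ on bounded sets as $\theta\to0$.
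\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Step 1: the matrix $G$.}
Fix $\mu'>\mu$ with $N=K-\mu'I\succ0$, and put $a=Nd$ and $\kappa=\ip ad$.
Since $NJd=Ja$, we have
\[
\ip{a}{Jd}=\ip{d}{NJd}=\ip{d}{Ja}=-\ip{Jd}{a}.
\]
Thus $d$ and $Jd$ are orthogonal in the inner product defined by $N$, and both have squared length $\kappa$.
Define
\[
G_0=\mu'I+\kappa^{-1}\big(aa\tr+(Ja)(Ja)\tr\big),\qquad H=K-G_0,\qquad G=G_0-\eta^2I.
\]
The matrix $G_0$ commutes with $J$, and
$\ip{Hu}{u}=\min_{v\in V}\|u-v\|_N^2$.
Hence $H\succeq0$ and $\ker H=V$.
This gives the assertions about $G$ alone, and it shows that
$f_0(x)=\frac12\eta^2\|x\|^2+\frac12\ip{Hx}{x}$.

Let $H_\phi=U_\phi HU_{-\phi}$, and let $\bar H$ be the mean of $H_\phi$ over $[0,2\pi]$.
These matrices vanish on $V$ and are at least $c_0I$ on $V^\perp$, for some $c_0>0$.
Since $G_0+H_\phi=U_\phi KU_{-\phi}$,
\begin{equation}\label{upper}
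G_0+H_\phi\preceq\|K\|I,\qquad G_0+\bar H\preceq\|K\|I .
\end{equation}

{\bf Step 2: an invariant function.}
The point $x^0$ lies in $V$ and has norm $R=\|d\|/(2\sin(\theta/2))$.
Thus $M=\eta R$ tends to infinity as $\theta\to0$.
Write $x=\xi+w$ with $\xi\in V$ and $w\in V^\perp$, and put $Dx=\eta\xi+w$.
For $\xi\neq0$, let $\phi=\phi(\xi)$ be the angle for which $\xi$ is a positive multiple of $U_\phi x^0$.
Fix a smooth $\beta:\R\to[0,1]$ that equals 1 near 1 and has support in $(1/2,2)$.
Define
\begin{align*}
Z(\xi+w)&=\tfrac12\beta(\|\xi\|)\,\chi_\epsilon(\|w\|)\,\ip{(H_{\phi(\xi)}-\bar H)w}{w},\\
f_1(x)&=\tfrac12\eta^2\|x\|^2+\tfrac12\ip{\bar Hw}{w}+M^2Z(Dx/M).
\end{align*}
Both functions are smooth and invariant under the rotations.

A second derivative of $Z$ that involves $\xi$ is $O(\|w\|)$, and $\|w\|\le\epsilon$ on the support of $Z$.
Together with (\ref{cutoff}), this yields
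$\nabla^2Z=\beta\chi_\epsilon(H_\phi-\bar H)+O(\epsilon)$.
Consequently, at each $x$ there is an $s\in[0,1]$ such that
\begin{equation}\label{hess}
\nabla^2f_1(x)=\eta^2I+(1-s)\bar H+sH_\phi+DE(x)D,\qquad\|E(x)\|\le C\epsilon,
\end{equation}
where $C$ is independent of $\epsilon$ and $\theta$.
Fix $\epsilon$ so that
\begin{equation}\label{eps}
2C\epsilon\le\min\{1/2,\;c_0,\;(L-\|K\|)/2\}.
\end{equation}

On a ball of fixed radius about $x^0$, both cutoffs in $Z(Dx/M)$ equal 1 once $\theta$ is small.
On this ball,
\begin{equation}\label{local}
f_1(x)-f_0(x)=\tfrac12\ip{(H_\phi-H)w}{w}.
\end{equation}
Here $w$ is bounded, while $\phi$ and $\nabla\phi$ are $O(\theta)$.
So (\ref{local}) is $O(\theta)$ in $C^1$.
It vanishes to first order at points of $V$, in particular at $x^0$ and $x^0+d$.

{\bf Step 3: exact agreement on $\C{U}$.}
For $\xi\ne0$, define the invariant map
\[
\pi(x)=\big(\eta(\|\xi\|-R),\;U_{-\phi}w\big)\in\R\times V^\perp .
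\]
Its derivative $\pi'(x)$ is onto, and its kernel is spanned by $Jx$.
For $u\in\C{U}$, let $a_u$ and $m_u$ be the value and the gradient of $f_0-f_1$ at $x_u=x^0+u$.
Both are $O(\theta)$.
By invariance, $\nabla f_1(x)$ is orthogonal to $Jx$.
Moreover, $x^0$ and $Jx^0$ lie in $\ker H$, and $G_0J$ is skew-symmetric.
Therefore
\[
\ip{m_u}{Jx_u}=\ip{Hx_u}{Jx_u}=\ip{Hu}{Ju}=\ip{Ku}{Ju}=0 .
\]
It follows that $m_u=\pi'(x_u)\tr n_u$ for a unique $n_u$.
Testing this equation against the radial direction in $V$ and against $V^\perp$ gives $\|n_u\|=O(\theta/\eta)$.

As $\theta\to0$, the point $\pi(x_u)$ tends to $(0,w_u)$, where $w_u$ is the projection of $u$ on $V^\perp$.
These limits are distinct and nonzero.
Choose a smooth bump function $\beta_0$ on $\R\times V^\perp$ that equals 1 near 0.
Take the radius of its support to be less than one third of the least distance between two points of the set formed by the limits and the origin.
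Put
\[
\Xi(p)=\sum_{u\in\C{U}}\beta_0\big(p-\pi(x_u)\big)\big(a_u+\ip{n_u}{p-\pi(x_u)}\big),
\qquad f=f_1+\Xi\circ\pi .
\]
The $C^2$ norm of $\Xi$ is $O(\theta/\eta)=O(\theta^{1/3})$.
On the support of $\Xi\circ\pi$, the vector $w$ is bounded and $\eta\|\xi\|\ge M/2$.
Hence $\Xi\circ\pi$ extends smoothly by zero to $\xi=0$.
On that support, $\pi$ has bounded first and second derivatives as a function of $Dx$.
Thus (\ref{hess}) holds for $f$, with $\|E(x)\|\le2C\epsilon$, when $\theta$ is small.
By (\ref{upper}) and (\ref{eps}),
\[
\nabla^2f\succeq\tfrac12\eta^2I,\qquad G+\nabla^2f\preceq\tfrac12(L+\|K\|)I .
\]
By construction, $f$ and $f_0$ agree to first order at every $x_u$.
The correction $\Xi\circ\pi$ tends to zero in $C^1$.
It vanishes near $x^0$ and $x^0+d=U_\theta x^0$, because $\pi=0$ at these points.
This proves (c) and gives $\nabla f(x^0)=\nabla f_0(x^0)=\eta^2x^0$.
\end{proof}

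We now choose the second block so that the orbit closes.

\begin{lemma}\label{lem-cycle}
In addition to $(\ref{data})$, let $g$ satisfy $\ip dg<0$ and $\ip{Jd}{g}<0$, and let $q$ be given by $(\ref{test})$.
For every sufficiently large integer $T$, with $\theta=2\pi/T$, there are a problem in $\C{P}(\mu,L)$ with $x^*=0$ and a $T$-periodic sequence $(x^k,y^k,\lambda^k)$ that satisfies Steps~$2$ and $3$ of Algorithm~$2.1$ and has the following properties.
\begin{enumerate}
\item[{\rm(a)}] $x^k=U_{k\theta}x^0$, $x^1-x^0=d$, and $\Phi_k\circ U_{k\theta}=\Phi_0$.
\item[{\rm(b)}] The function $q_T(u)=\Phi_0(x^0+u)-\Phi_0(x^0)$ agrees with $q$ to first order on $\C{U}\cup\{0,d\}$, and $q_T\to q$ in $C^1$ on bounded sets as $T\to\infty$.
\item[{\rm(c)}] The number $\rho\|Ax^{k+1}+B\tilde y^k-b\|^2$ does not depend on $k$, and as $T\to\infty$ it tends to
$\alpha^{-1}\big[(\alpha^{-1}-1)\ip{Kd}{d}-\ip gd\big]$.
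The number $\|\tilde y^k-y^k\|$ does not depend on $k$ and can be given any positive value.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $\rho=1$.
Let $f$, $G$, $x^0$ and $\eta$ be as in Lemma~\ref{lem-f}.
Regard $J$ as multiplication by $i$.
Then $G$ is complex linear, and $(u|v)=\ip uv+i\ip{Ju}{v}$ is a Hermitian product that is linear in $v$.
The problem will be
\begin{equation}\label{example}
\min\;f(x)+\frac{\gamma}{2}\|y\|^2\quad\mbox{subject to}\quad G^{1/2}(x-y)=0,\quad Fy=0,
\end{equation}
where $\gamma>0$ and $F$ is a complex linear functional, so that $Fy=0$ is a pair of real equations.
Here $A\tr A=G$, and $B$ has full column rank.
Since $f$ is even, the origin is a KKT point.
Thus (\ref{example}) belongs to $\C{P}(\mu,L)$.

Write $\lambda^k=(G^{1/2}\nu^k,\omega^k)$, and put $z=e^{i\theta}$ and $\tau=1+(z-1)/\alpha$.
We look for a sequence of the form
\[
(x^k,y^k,\nu^k,\omega^k)=z^k(x^0,y,\nu,\omega),\qquad \tilde y^k=\tau y^k .
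\]
It satisfies the update of $y$ in Step~3.
The update of $\lambda$ is equivalent to
\begin{equation}\label{c1}
(\tau-1)\nu=zx^0-\tau y,\qquad(\tau-1)\omega=\tau Fy .
\end{equation}
Given (\ref{c1}), the optimality condition in Step~2 reduces to
\begin{equation}\label{c2}
\gamma y-G\nu+F^*\omega=0 .
\end{equation}
We also require $\nabla\Phi_0(x^0)=g$, which reads
\begin{equation}\label{c3}
\eta^2x^0+G(x^0-y+\nu)=g .
\end{equation}
Since $(\tau-z)x^0=(\alpha^{-1}-1)d$, the first equation of (\ref{c1}) and equation (\ref{c3}) are solved by
\[
G\nu=\frac{\tau(g-\eta^2x^0)-(\alpha^{-1}-1)Gd}{2\tau-1},\qquad
y=\frac{zx^0-(\tau-1)\nu}{\tau}.
\]
Note that $\eta^2\|x^0\|=O(\theta^{1/3})$.
Hence, as $\theta\to0$,
\[
G\nu\to p:=g-(\alpha^{-1}-1)Kd,\qquad\theta y\to-id .
\]
We have $\ip dp<0$.
Also $\ip{Jd}{p}=\ip{Jd}{g}<0$, since $\ip{Jd}{Kd}=0$ by Step~1 of the preceding proof.

Let $\zeta=1-1/\tau=i\theta/\alpha+O(\theta^2)$.
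Then
\[
\zeta\,(y|G\nu)\to-(d|p)/\alpha ,
\]
and this limit has positive real and imaginary parts.
For small $\theta$ we may therefore define
\[
\gamma=\frac{\operatorname{Im}[\zeta\,(y|G\nu)]}{\|y\|^2\operatorname{Im}\zeta}>0,
\qquad v=\zeta(G\nu-\gamma y).
\]
This choice makes $(y|v)$ real.
Since $\operatorname{Re}\zeta/\operatorname{Im}\zeta=O(\theta)$, we have
$(y|v)\to-\ip dp/\alpha>0$.
Set
\[
Fu=(v|u)/\sqrt{(y|v)},\qquad\omega=Fy/\zeta .
\]
Then $F^*Fy=v$, so the second equation of (\ref{c1}) and equation (\ref{c2}) hold.

Part (a) follows from the invariance of $f$ and the complex linearity of $G$ and $F$.
The function $\Phi_0-(f-f_0)$ is a quadratic with Hessian $K$ and with gradient $g$ at $x^0$.
Hence $q_T(u)=q(u)+(f-f_0)(x^0+u)$, and (b) follows from Lemma~\ref{lem-f}(c).
The constraint residual is $z^k\big((\tau-1)G^{1/2}\nu,\;\tau Fy\big)$, and $|Fy|^2=(y|v)$.
This gives the limit in (c).
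Finally, $\|\tilde y^k-y^k\|=|\tau-1|\,\|y\|>0$.
Rescaling the variable $y$ in (\ref{example}) multiplies this number by any chosen positive factor and leaves $x^k$, $\lambda^k$ and $\Phi_k$ unchanged.
\end{proof}

\begin{remark}\label{rem-unif}
Suppose that $\C{U}$ is empty, $K$ and $g$ are fixed, and $(J,d)$ ranges over a compact set of admissible pairs.
Then $c_0$, $C$, $\epsilon$ and the threshold for $T$ can be chosen uniformly.
On each fixed ball and for large $T$, the difference $q_T-q$ is given by $(\ref{local})$.
Hence, in the $C^1$ norm on that ball, it depends continuously on $(J,d)$ and tends to zero uniformly.
\end{remark}

\section{Line Search Solvers}\label{line}

A run on a test quadratic is a {\em line search run of length $m$} if there are points $v_0=0,v_1,\dots,v_m$ such that $v_j$ has level $j$, every query lies on a line through two consecutive points $v_{j-1}$ and $v_j$, and the solver returns $v_m$.

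This describes a run of $m$ iterations $v_{j+1}=v_j+t_jp_j$ with $t_j\ne0$, where $p_j$ is a nonzero multiple of $\nabla q(v_j)$ plus a combination of earlier directions, provided that $m$ does not exceed the grade.
Any finite number of trial points may be examined on each line.

\begin{theorem}\label{thm-line}
Suppose that a black-box solver has a line search run of length $m\ge4$ on a test quadratic of grade at least $m+2$, and that this run returns a descent step $d$.
Then the solver cycles.
On the orbit of period $T$,
\[
\|x^k-x^*\|=\frac{\|d\|}{2\sin(\pi/T)}\quad\mbox{for all }k .
\]
\end{theorem}

\begin{proof}
Let $Y=\spn\{v_{m-2},v_{m-1},v_m\}$.
Its nonzero elements have level at least $m-2\ge2$, so $g\notin Y$.
Every query lies in $Y\cup\C{K}_{m-2}$.
Apply Lemma~\ref{lem-J}, with $K'$ so close to $K$ that $\mu I\prec\widetilde K\prec LI$.
Extending the test quadratic to $\R^{2n}$ with Hessian $\widetilde K$ does not change the run.
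Let $\C{U}$ be the set of queries other than $0$ and $d$.

To verify (\ref{data}), we must show that the points of $\C{U}\cup\{0\}$ are distinct modulo $V$.
By Lemma~\ref{lem-J}(c), $V\cap\R^n=\spn\{d\}$.
Suppose that two queries $u$ and $u'$ differ by a nonzero multiple of $d=v_m$.
One of them, say $u$, has level $m$, so
\[
u=(1-t)v_{m-1}+tv_m\quad\mbox{with }t\ne0 .
\]
The last line is not parallel to $v_m$, so $u'$ lies on an earlier line.
Thus $u'\in\C{K}_{m-1}$, which forces $u'=(1-t)v_{m-1}$.
If $t\ne1$, then $u'$ has level $m-1$ and lies on the line through $v_{m-2}$ and $v_{m-1}$.
These two vectors are independent, so $u'=v_{m-1}$ and $t=0$, a contradiction.
Hence $u=d$ and $u'=0$, and (\ref{data}) holds.

Take the problem and the sequence given by Lemma~\ref{lem-cycle}.
By part (b), $q_T$ and $q$ agree to first order at all queries of the run.
So the solver, applied to $\Phi_0$ from $x^0$, repeats this run and returns $x^0+d=x^1$.
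By part (a) and invariance under rotations, it returns $x^{k+1}$ when applied to $\Phi_k$ from $x^k$.
The sequence is therefore an orbit of Algorithm~2.1, and the distance formula follows from $(U_\theta-I)x^0=d$.
\end{proof}

Access to higher derivatives does not remove the cycle.

\begin{lemma}\label{lem-newton}
Consider a deterministic solver that may read derivatives of any order at its queries, and let $c\in(\mu,L)$.
Suppose that it acts as a black-box solver when every Hessian is reported as $cI$ and every higher derivative as zero.
If that black-box solver satisfies the hypotheses of Theorem~$\ref{thm-line}$ with $K\prec cI$, then the original solver cycles, along the same orbit.
\end{lemma}

\begin{proof}
In the proof of Theorem~\ref{thm-line}, take $\widetilde K\prec cI$, so that $G\prec cI$.
Finitely many points are queried during one period, and for large $T$ the origin is not among them.
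For each such point $u$, let $p_u$ be the quadratic with Hessian $cI-G$ that agrees with $f$ to first order at $u$.
With $T$ fixed and a new, small $\epsilon$, replace $f$ by
\[
\hat f(x)=f(x)+\sum_u\chi_\epsilon(\|x-u\|)\big(p_u(x)-f(x)\big).
\]
The supports in the sum are disjoint and avoid the origin.
By (\ref{cutoff}), $\nabla^2\hat f$ is within $O(\epsilon)$ of a convex combination of $\nabla^2f$ and $cI-G$.
Both of these are uniformly positive definite and at most $\max\{L',c\}I-G$.
Hence the new problem is in $\C{P}(\mu,L)$ for small $\epsilon$, and it has the same solution.
Values and gradients at the queries are unchanged.
Near each query, $\Phi_k$ is now a quadratic with Hessian $cI$.
The original solver therefore reproduces the orbit.
\end{proof}

We next let the tolerance depend on the progress of the outer iteration.
As in \cite{HZ16}, we measure this progress by a weighted sum of residuals,
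\[
e^k=\vartheta_1\|\tilde y^k-y^k\|+\vartheta_2\|Ax^{k+1}+B\tilde y^k-b\|,\qquad\vartheta_1,\vartheta_2>0 .
\]
The initial value $e^{-1}$ is part of the starting data.

\begin{corollary}\label{cor-psi}
Let $\psi:(0,\infty)^2\to(0,\infty)$ be any function.
In Step~$1$ of Algorithm~$2.1$, use either the gradient method with stepsize $1/L$ or Newton's method, and return the first iterate $v_j$ with $j\ge4$ and
\[
\|\nabla\Phi_k(v_j)\|\le\psi\big(e^{k-1},\|\nabla\Phi_k(x^k)\|\big).
\]
For all $0<\mu<L$, $\rho>0$ and $\alpha\in(0,1]$, the resulting algorithm has a nonconstant periodic orbit on some problem in $\C{P}(\mu,L)$.
\end{corollary}

\begin{proof}
Fix $\bar e>2\vartheta_2/(\alpha\sqrt{\rho\mu})$, and freeze $e^{k-1}$ at $\bar e$.
Let $c=(\mu+L)/2$.
When Hessians are reported as $cI$, Newton's method is the gradient method with stepsize $1/c$.
On test quadratics with $\|g\|=1$ and $K\prec cI$, either stepsize gives $\|\nabla q(v_j)\|\le(1-\mu/L)^j$.
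So the run stops after at most $m_0$ iterations, where $m_0$ depends only on $\mu$, $L$ and $\psi(\bar e,1)$.
Choose such a quadratic of grade $m_0+2$, and apply Theorem~\ref{thm-line} or Lemma~\ref{lem-newton}.

Since $q(d)<0$, we have $|\ip gd|\le\|d\|\le2/\mu$ and $\ip{Kd}{d}\le4/\mu$.
The limit in Lemma~\ref{lem-cycle}(c) is therefore at most $4/(\mu\alpha^2)$.
For large $T$, the second term of $e^k$ is less than $\bar e$.
By the same lemma, the first term can be chosen so that $e^k=\bar e$ for all $k\ge0$.
With $e^{-1}=\bar e$, the frozen rule and the actual rule coincide along the orbit.
\end{proof}

For example, the tolerance may be $\exp(-1/e^{k-1})$ multiplied by an arbitrarily small constant.
The test becomes severe as the outer error tends to zero, but on the orbit the outer error stays constant.

\begin{remark}
The orbit can be made to start at $(x,y,\lambda)=(0,0,0)$, by translating $x$ and $y$ and adding $\ip{\lambda^0}{Ax+By}$ to the objective.
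The strong convexity moduli of $f$ and $h$ in $(\ref{example})$ tend to zero as $T$ grows.
So there is no conflict with results in which the inner accuracy is chosen from such moduli.
We do not claim that the periodic orbits are attracting.
\end{remark}

\section{Stable Solvers}\label{stable}

We now drop all restrictions on the position of the queries.
Call a run {\em stable} if each of its records $R_j$ has a neighborhood on which the functions $c_{ji}$ are continuous and the decision in Step~c of Algorithm~2.2 is constant.
For a solver built from arithmetic operations and comparisons, a run is stable if it involves no division by zero and no tie.

\begin{theorem}\label{thm-stable}
Suppose that a black-box solver has a stable run on a test quadratic that returns a descent step of level $m\ge2$, and that the grade is at least $m+2$.
Then the solver cycles.
\end{theorem}

\begin{proof}
Let $d_0$ be the returned step.
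Apply Lemma~\ref{lem-J} with $Y=\spn\{d_0\}$, extend the test quadratic to $\R^{2n}$, and write $K$ for $\widetilde K$.
We first construct a complex structure $J_d$ for each $d\in\R^{2n}$ near $d_0$.
Consider the six equations in the unknown $e$,
\begin{equation}\label{six}
\ip{K^je}{d}=0,\qquad\ip{K^je}{e}=\ip{K^jd}{d},\qquad j=0,1,2 .
\end{equation}
Since $KJd_0=JKd_0$, they hold at $(d,e)=(d_0,Jd_0)$.
Their gradients with respect to $e$ at that point are $K^jd_0$ and $2K^jJd_0$.
The first three are independent vectors in $\R^n$, so all six are independent by Lemma~\ref{lem-J}(c).
The implicit function theorem gives a continuous solution $e_d$ with $e_{d_0}=Jd_0$.

By (\ref{six}), the pairs $(d,Kd)$ and $(e_d,Ke_d)$ span orthogonal planes and have the same Gram matrix.
Apply the Gram--Schmidt process to $d,Kd,e_d,Ke_d$, followed by fixed vectors that complete these to a basis when $d=d_0$.
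This produces an orthonormal basis $o_1,\dots,o_{2n}$ that depends continuously on $d$.
Let $J_d$ be the complex structure with
\[
J_do_1=o_3,\qquad J_do_2=o_4,\qquad J_do_{2j-1}=o_{2j}\quad(j\ge3).
\]
Then $J_dd=e_d$ and $J_dKd=Ke_d=KJ_dd$.
On a small closed ball $\C{B}$ about $d_0$, we also have $\ip dg<0$ and $\ip{J_dd}{g}<0$.

For $d\in\C{B}$, apply Lemma~\ref{lem-cycle} to $(J_d,K,d,g)$ with $\C{U}$ empty.
Let $S_T(d)$ be the output of the solver on the resulting function $q_T$, started from 0.
Use Remark~\ref{rem-unif} on a ball that contains the queries of the given run in its interior.
By stability and induction over the queries, the run on $q_T$ has the same length as the given run when $T$ is large.
Moreover, $S_T$ is continuous on $\C{B}$, and $S_T\to d_0$ uniformly.
Thus $S_T$ maps $\C{B}$ into itself for large $T$.
By Brouwer's theorem it has a fixed point $d$.
For the problem associated with this $d$, the solver maps $x^0$ to $x^1$.
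By Lemma~\ref{lem-cycle}(a), it maps $x^k$ to $x^{k+1}$ for all $k$.
\end{proof}

A descent step has level one exactly when it is parallel to $g$.
This leads to a limit on the accuracy that a convergent method can guarantee.

\begin{corollary}\label{cor-barrier}
Suppose that a black-box solver makes at most $l$ queries and returns a descent step on every test quadratic.
Suppose also that its run is stable for a dense set of test quadratics on $\R^{l+2}$.
If, for some $\rho$ and $\alpha$, Algorithm~$2.1$ converges for every problem in $\C{P}(\mu,L)$ and every starting point, then
\[
\sup_q\frac{\|\nabla q(d)\|}{\|\nabla q(0)\|}\;\ge\;\frac{L-\mu}{L+\mu},
\]
where $q$ ranges over the test quadratics and $d$ is the step returned for $q$.
\end{corollary}

\begin{proof}
The test quadratics of grade $l+2$ form an open dense set.
Hence those that also have a stable run are dense.
For each of these, Theorem~\ref{thm-stable} forces $d$ to be parallel to $g$, and so
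\[
\frac{\|\nabla q(d)\|^2}{\|g\|^2}\ge\min_t\frac{\|g-tKg\|^2}{\|g\|^2}
=1-\frac{\ip{Kg}{g}^2}{\|g\|^2\|Kg\|^2}.
\]
Let $K$ tend to $\operatorname{diag}(\mu,L,\dots,L)$ and $g$ to $(\sqrt L,\sqrt\mu,0,\dots,0)$.
The right side tends to $(L-\mu)^2/(L+\mu)^2$.
\end{proof}

The bound is the contraction factor of one gradient step with stepsize $2/(L+\mu)$, and it does not improve with $l$.

Theorem~\ref{thm-stable} also applies to the multistep Bregman operator splitting scheme with variable stepsize (BOSVS) of \cite{HZ16}.
For a smooth block and a constant proximal parameter $\delta$, its inner loop starts from $u^0=x^k$ and computes
\begin{equation}\label{bosvs}
u^j=u^{j-1}-(\delta I+\rho A\tr A)^{-1}\nabla\Phi_k(u^{j-1}),\qquad j=1,\dots,l .
\end{equation}
Hager and Zhang prove convergence when the mean of $u^1,\dots,u^l$ enters the outer iteration and $u^l$ is the next warm start.
Neither vector can serve both purposes.

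\begin{corollary}\label{cor-bosvs}
Fix $\rho,\delta>0$, $\alpha\in(0,1]$, $\sigma\in(0,1)$ and $l\ge2$.
In Algorithm~$2.1$, let $x^{k+1}$ be either the last iterate $u^l$ of $(\ref{bosvs})$ or the mean of $u^1,\dots,u^l$.
In each case there is a nonconstant periodic orbit on a problem $(\ref{prob})$ with smooth, strongly convex objectives and $\nabla^2f\preceq(1-\sigma)\delta I$.
\end{corollary}

\begin{proof}
Take $L=1-\sigma$ and $\mu=L/2$.
Consider $l$ gradient steps with stepsize one, with the last iterate or the mean as output.
On a test quadratic of grade $l+2$, this run is stable and returns a descent step of level $l$.
Theorem~\ref{thm-stable} gives a cycle for a problem with data $\hat f$ and $\hat A$ in the first block.
Let $\hat G=\rho\hat A\tr\hat A$ and $W=\delta(I-\hat G)^{-1}$, and put
\[
f(x)=\hat f(W^{1/2}x),\qquad A=\hat AW^{1/2}.
\]
Then $\delta I+\rho A\tr A=W$, so (\ref{bosvs}) is the gradient step with stepsize one in the variable $W^{1/2}x$.
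Finally,
$\nabla^2f\preceq\delta(LI-\hat G)(I-\hat G)^{-1}\preceq L\delta I$.
\end{proof}

The bound on $\nabla^2f$ means that the line search of \cite{HZ16} accepts $\delta$ at every step of the cycle.
Their measure of inner effort is the constant $l/\delta$, so it is nondecreasing, as they require.

\section{Split Solvers}\label{split}

A black-box solver cannot tell how the curvature of $\Phi_k$ is divided between $f$ and the penalty term.
Lemma~\ref{lem-f} exploits this by choosing the division after the run is known.
We now allow the solver to multiply by $G=\rho A\tr A$ as well.

In this section $\alpha=1$.
The problem is any instance of (\ref{prob}) for which $G\succeq\mu I$ and $\nabla\Phi_k$ is $L$-Lipschitz; in particular, $G\preceq LI$.
Neither $f$ nor $h$ need be strongly convex.
Fix $0<\epsilon\le\frac1{10}\sqrt{\mu/L}$ and a polynomial $P$ in $G$ such that
\begin{equation}\label{P}
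(1-\epsilon)G^{-1}\preceq P\preceq G^{-1}.
\end{equation}

\medskip
\noindent{\bf Algorithm 6.1} (split solver for Step 1).
\begin{enumerate}
\item[a.] By any method, find $u^k$ with $\|\nabla\Phi_k(u^k)\|\le\epsilon\mu\|u^k-x^k\|$.
\item[b.] Return $x^{k+1}=x^k-P\big(\nabla\Phi_k(u^k)-G(u^k-x^k)\big)$.
\end{enumerate}
\medskip

The cost of one call is bounded independently of $k$.
Let $T_N$ be the Chebyshev polynomial of degree $N$, and let $t(s)=(L+\mu-2s)/(L-\mu)$.
Define $p$ by
\[
1-sp(s)=\frac{1+T_N(t(s))}{1+T_N(t(0))}.
\]
Then $P=p(G)$ satisfies (\ref{P}) with $N=O(\sqrt{L/\mu}\,\log(1/\epsilon))$.
By Lipschitz continuity, the test in Step~a holds once the norm of the gradient has been reduced by the factor $\epsilon\mu/(2L)$.
An accelerated gradient method achieves this in $O(\sqrt{L/\mu}\,\log(L/(\epsilon\mu)))$ iterations \cite{Nesterov}.

Step~b is a proximal ADMM step with a fixed proximal matrix, in which $f$ is linearized at $u^k$.
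The inner error then enters the analysis only through the second-order quantity
\[
D_k=f(x^{k+1})-f(u^k)-\ip{\nabla f(u^k)}{x^{k+1}-u^k}.
\]

\begin{lemma}\label{lem-split}
Algorithm~$6.1$ satisfies
\[
\|x^{k+1}-u^k\|\le\tfrac52\epsilon\|x^{k+1}-x^k\|,\qquad
D_k\le\tfrac1{32}\|x^{k+1}-x^k\|_G^2,
\]
and $\|\nabla\Phi_k(x^{k+1})\|\le4\epsilon(L/\mu)\|\nabla\Phi_k(x^k)\|$.
\end{lemma}

\begin{proof}
Let $v=u^k-x^k$.
Then $x^{k+1}-u^k=(PG-I)v-P\nabla\Phi_k(u^k)$, and this vector has norm at most $2\epsilon\|v\|$.
Hence $\|x^{k+1}-x^k\|\ge\frac45\|v\|$, which gives the first bound.
The second follows from $D_k\le\frac L2\|x^{k+1}-u^k\|^2$ and $L\epsilon^2\le\mu/100$.
For the third, $\|\nabla\Phi_k(x^{k+1})\|\le3\epsilon L\|v\|$, while strong convexity of $\Phi_k$ gives $(1-\epsilon)\mu\|v\|\le\|\nabla\Phi_k(x^k)\|$.
\end{proof}

\begin{theorem}\label{thm-split}
Under the assumptions of this section, the iterates of Algorithm~$2.1$ with Step~$1$ given by Algorithm~$6.1$ converge to a KKT point from every starting point.
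At the mean of $(x^k,y^k)$ over $3\le k\le t$, the objective error and the constraint violation are $O(1/t)$.
\end{theorem}

\begin{proof}
We follow the standard energy argument for proximal ADMM \cite{HY}, with $\rho=1$.
Put
\[
Q=P^{-1}-G\succeq0,\quad r_k=Ax^{k+1}+By^{k+1}-b,\quad s_k=B(y^{k+1}-y^k),\quad\delta_k=\|r_k-s_k\|.
\]
Step~b of Algorithm~6.1 and Step~2 of Algorithm~2.1 give
\begin{equation}\label{opt}
\nabla f(u^k)+A\tr(\lambda^{k+1}-s_k)+Q(x^{k+1}-x^k)=0,\qquad-B\tr\lambda^{k+1}\in\partial h(y^{k+1}).
\end{equation}
Fix a KKT point and a vector $\lambda$, and define
\begin{align*}
\Gamma_k&=f(x^{k+1})+h(y^{k+1})-f(x^*)-h(y^*)+\ip{\lambda}{r_k},\\
E_k&=\|\lambda^k-\lambda\|^2+\|B(y^k-y^*)\|^2+\|x^k-x^*\|_Q^2 .
\end{align*}
By convexity, $f(x^{k+1})-f(x^*)\le\ip{\nabla f(u^k)}{x^{k+1}-x^*}+D_k$.
Combining this with (\ref{opt}) yields
\[
\Gamma_k\le\ip{\lambda-\lambda^{k+1}}{r_k}+\ip{s_k}{r_k-B(y^{k+1}-y^*)}-\ip{Q(x^{k+1}-x^k)}{x^{k+1}-x^*}+D_k .
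\]
Since $r_k=\lambda^{k+1}-\lambda^k$, this is equivalent to
\begin{equation}\label{energy}
2\Gamma_k+\delta_k^2+\|x^{k+1}-x^k\|_Q^2\le E_k-E_{k+1}+2D_k .
\end{equation}

For $k\ge1$, monotonicity of $\partial h$ gives $\ip{r_k}{s_k}\le0$, so $\|r_k\|\le\delta_k$ and $\|s_k\|\le\delta_k$.
Also, $A(x^{k+1}-x^k)=r_k-s_k-r_{k-1}$.
Hence, for $k\ge2$,
\begin{equation}\label{dx}
\|x^{k+1}-x^k\|_G\le\delta_k+\delta_{k-1}.
\end{equation}
Lemma~\ref{lem-split} now gives $2D_k\le(\delta_k^2+\delta_{k-1}^2)/8$.
With $W_k=E_k+\delta_{k-1}^2/8$, we obtain
\begin{equation}\label{decay}
2\Gamma_k+\tfrac34\delta_k^2\le W_k-W_{k+1},\qquad k\ge2 .
\end{equation}

Take $\lambda=\lambda^*$, so that $\Gamma_k\ge0$.
Then $W_k$ is nonincreasing and $\delta_k\to0$.
The iterates are bounded because $A$ and $B$ have full column rank.
By (\ref{dx}) and Lemma~\ref{lem-split}, both $x^{k+1}-x^k$ and $x^{k+1}-u^k$ tend to zero.
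Passing to the limit in (\ref{opt}) shows that every cluster point is a KKT point.
If $W_k$ is defined using such a cluster point, it tends to zero along a subsequence, and hence along the whole sequence.
Thus $\lambda^k$ and $y^k$ converge.
Since $r_k\to0$, so does $x^k$.

For the rate, let $\Delta_t$ be the objective error and $\bar r_t$ the constraint residual at the mean.
Sum (\ref{decay}) over $2\le k<t$, use convexity, and maximize over $\|\lambda\|\le\|\lambda^*\|+1$.
This gives $\Delta_t+(\|\lambda^*\|+1)\|\bar r_t\|\le C/t$ for a constant $C$.
The KKT conditions give $\Delta_t\ge-\|\lambda^*\|\,\|\bar r_t\|$, and both bounds follow.
\end{proof}

\begin{remark}
The choice $u^k=x^k$ and $P=I/L$ in Step~{\rm b} is one gradient step on $\Phi_k$.
In that case $2D_k\le\|x^{k+1}-x^k\|_Q^2$, and $(\ref{energy})$ recovers the known convergence of linearized ADMM.
This black-box solver reduces the gradient by the factor $1-\mu/L$, which is close to the bound in Corollary~$\ref{cor-barrier}$.
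By Lemma~$\ref{lem-split}$, a split solver can attain any prescribed positive factor.
\end{remark}

\section{Conclusion}

A warm-started black-box solver can make ADMM cycle on smooth, strongly convex problems whose subproblems are almost perfectly conditioned.
For line search solvers, one quadratic run with four or more nondegenerate iterations, a descent output and two unused Krylov dimensions is enough, whatever the stopping rule.
For other solvers, one stable run of this kind with an output not parallel to the gradient is enough.
A general convergence theorem for such solvers must therefore use more than an adaptive accuracy test.
Known remedies are a tolerance schedule and an additional vector of state, such as the second sequence of Hager and Zhang.
Section~\ref{split} shows that separate access to the penalty matrix is another remedy.

The negative results do not cover randomized solvers, solvers that always move along the initial gradient, or solvers that have neither a line search run nor a stable run of the required kind.

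\end{document}
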